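# The Kac–Rice Test for Curved Penalties under Smooth Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kac–Rice pivot of Taylor, Loftus and Tibshirani is exactly uniform when the errors are Gaussian. We bound its average distance from uniformity, conditional on the selected maximizer, for non-Gaussian errors and for index sets that may be curved and of growing dimension. The errors are i.i.d. with known variance, and either are Gaussian location-scale mixtures satisfying a moment condition or have a smooth light-tailed density. Under the global null, the bound is governed by the observed spacing, the largest entry of the selected contrast, and a complexity computed from the dimension of the index set and the number of critical points. An example shows that the resulting threshold cannot be improved in general. We deduce asymptotic validity for the group lasso and reduced rank regression under leverage conditions, and for matrix completion with light-tailed errors and random sampling at a fixed rate.

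## 1. Introduction

We study inference based on the value and location of the maximum

$$
\lambda_1=\max_{\eta\in\mathcal K}\ \eta^TX^Ty,\qquad y=\mu+\epsilon\in\mathbb R^n, \tag{1}
$$

where $\mathcal K$ is compact and $X$ is a fixed linear map. When $\mathcal K$ is the unit ball of a penalty, $\lambda_1$ is the first knot of the penalized least squares path. For Gaussian $\epsilon$, Taylor, Loftus and Tibshirani (2016), henceforth TLT, used the Kac–Rice formula to construct an exact pivot from $\lambda_1$ and its maximizer $\eta^*$. Their construction allows $\eta^*$ to vary over a continuum, as it does for the group lasso and the nuclear norm.

TLT left open how much of this depends on normality. In their simulations with skewed, heavy-tailed errors, the group lasso p-values held up and the nuclear norm p-values did not. The central limit theorem does not readily settle the matter: the pivot conditions on an event of probability zero, and it involves a random determinant whose order may grow with $n$. The later results of Tian and Taylor (2017) and Tibshirani et al. (2018) concern selection among finitely many polyhedra.

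Here we treat curved index sets. Suppose that $\eta^*$ ranges over manifolds of dimension at most $k$, on which the process has at most $N$ critical points. Let $\Delta\le 1$ be the standardized distance from $\lambda_1$ to its truncation limits, capped at one, and let $\delta$ be the largest absolute entry of the selected unit contrast. Under the global null, Theorem 1 shows that the pivot is asymptotically uniform if

$$
\Delta\,\delta\,\{k+\log(nN)\}\to0\quad\text{in probability}. \tag{2}
$$

This holds as written for finite Gaussian location mixtures. For smooth light-tailed densities the left side must be multiplied by $n^c$, with $c>0$ arbitrarily small. Student errors cost a larger power.

### 1.1 Example: matrix completion

Suppose that each entry of a $p\times p$ noise matrix is observed with a fixed probability, and that $\mathcal K$ is the nuclear norm ball. The maximizer is the leading pair of singular vectors, so $k=2p-2$. The critical points are the signed singular vector pairs, so $N\le2p$.

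For light-tailed errors we show that, up to arbitrarily small powers of $p$, $\delta$ is at most of order $p^{-1}$ and $\Delta$ is at most of order $p^{-1/6}$. Thus $\delta k$ need not vanish, and it is the spacing that makes (2) hold. The Kac–Rice p-value $\mathbb S$ satisfies

$$
\sup_\alpha|\mathbb P(\mathbb S\le\alpha)-\alpha|=O(p^{-1/6+c})\qquad\text{for every }c>0 .
$$

Corollary 3 gives the precise conditions. The errors may be skewed, and only their first two moments need agree with the normal ones.

The paper proceeds as follows. Section 2 defines the pivot and states the main result. Section 3 bounds the information that the maximizer carries about Gaussian noise. Section 4 combines this bound with a Stein identity to prove the theorem. Section 5 treats examples, Section 6 shows that (2) is sharp, and Section 7 discusses limitations and related work.

## 2. General adaptive regression problems

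Throughout, the $\epsilon_i$ are i.i.d. with mean 0 and variance 1, and $n\geq3$. Errors of the form $\Sigma^{1/2}\epsilon$, with $\Sigma$ known and invertible, are covered by replacing $(X,y)$ with $(\Sigma^{1/2}X,\Sigma^{-1/2}y)$.

**Assumption 1 (geometry).** There is a finite disjoint union $\mathcal M\subseteq\mathcal K$ of smooth manifolds of dimension at most $k$, such that $X$ is injective on each tangent space $T_\eta\mathcal M$. For almost every $y$, the maximizer $\eta^*$ in (1) is unique and lies in $\mathcal M$, we have $\lambda_1\ne0$, and $\eta\mapsto\eta^TX^Ty$ has at most $N$ critical points on $\mathcal M$.

### 2.1 The pivot

A point $\eta\in\mathcal M$ is critical exactly when $y$ lies in $E_\eta=(XT_\eta\mathcal M)^\perp$. For such $y$, let $H_\eta(y)$ be the negative Hessian at $\eta$, in a basis that is orthonormal for the metric induced by $X$. This matrix is linear in $y$. Let $C_\eta\subseteq E_\eta$ be the convex cone of those $y$ for which $\eta$ attains (1), and put

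$$
\Psi_\eta(y)=\det H_\eta(y)\,1\{y\in C_\eta\},
$$

with empty determinants equal to one. Since $H_\eta(y)\succeq0$ on $C_\eta$, the function $\Psi_\eta$ is log-concave on $E_\eta$. It is also positively homogeneous.

Write the projection of $X\eta$ onto $E_\eta$ as $\sigma_\eta u_\eta$, with $\sigma_\eta\ge 0$ and $\|u_\eta\|_2=1$. We drop the subscripts at $\eta=\eta^*$, where $\lambda_1=\sigma u^Ty$ and hence $\sigma>0$. Let $z=u^T(y-\mu)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The Kac–Rice pivot is

$$
\mathbb S=\frac{\int_0^\infty\Psi(y+\tau u)\,\phi(z+\tau)\,d\tau}{\int_{-\infty}^\infty\Psi(y+\tau u)\,\phi(z+\tau)\,d\tau}. \tag{3}
$$

This is the pivot of TLT, with their variable of integration written as $\lambda_1+\sigma\tau$. Their limits $\mathcal V^\pm$ are the values at which the line $y+\tau u$ leaves $C_{\eta^*}$. Setting $\mu=0$ gives the p-value for the global null, and inverting (3) gives their selection interval for $\sigma u^T\mu$. We define

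$$
\Delta=\min\Big\{1,\ \frac{\lambda_1-\mathcal V^-}{\sigma},\ \frac{\mathcal V^+-\lambda_1}{\sigma}\Big\},\qquad \delta=\|u\|_\infty .
$$

Both are by-products of computing the p-value.

### 2.2 Main result and outline of the proof

We allow two classes of errors.

**Assumption 2 (mixture errors).** We can write $\epsilon_1=\xi+sg$, where $g\sim N(0,1)$ is independent of a latent vector $(\xi,s,\omega,w)$ with $s>0$ and $\omega\ge1$. For all $f\in C_c^\infty(\mathbb R)$,

$$
\mathbb E[\epsilon_1f(\epsilon_1)]=\mathbb E[\omega s^2f'(\epsilon_1)],\qquad
\mathbb E[f'(\epsilon_1)-\epsilon_1f(\epsilon_1)]=\mathbb E[ws^2f''(\epsilon_1)]. \tag{4}
$$

For some $q\in[2,\infty]$, the norm $B=\big\||w|+\omega+\omega s+s^{-1}\big\|_{L^q}$ is finite.

**Assumption 3 (smooth errors).** The density of $\epsilon_1$ is $e^{-V}$, where $V\in C^\infty(\mathbb R)$, each derivative of $V$ grows at most polynomially, and $\liminf_{|x|\to\infty}\operatorname{sign}(x)V'(x)>0$.

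We measure the error conditionally on the selection, by

$$
\kappa(\eta)=\sup_{0\le\alpha\le1}\big|\mathbb P(\mathbb S\le\alpha\mid\eta^*=\eta)-\alpha\big| .
$$

**Theorem 1 (Main result).** *Suppose that Assumption 1 holds and that*

$$
L=k+\log N+(1+\|\mu\|_2)\log n
$$

*is at most $n$. Let $t>0$, and let $\mathcal A\subseteq\mathcal M$ be measurable.*

*(a) Under Assumption 2, with a universal constant $C$,*

$$
\mathbb E[\kappa(\eta^*);\,\eta^*\in\mathcal A]\le CB^2(n/L)^{2/q}\,tL+2\,\mathbb P(\eta^*\in\mathcal A,\ \Delta\delta>t)+\frac1n. \tag{5}
$$

*(b) Under Assumption 3, for each $c>0$ there is a constant $C_c$, depending only on $c$ and $V$, such that*

$$
\mathbb E[\kappa(\eta^*);\,\eta^*\in\mathcal A]\le C_c\,n^c\,tL+2\,\mathbb P(\eta^*\in\mathcal A,\ \Delta\delta>t)+\frac{C_c}n.
$$

Taking $\mathcal A=\mathcal M$ bounds the error in the level of the test. Twice that bound controls the coverage error of the selection interval. Taking $\mathcal A=\{\eta:\|u_\eta\|_\infty\le t\}$ removes the probability term and gives a guarantee on an event that can be checked from the data.

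The proof has three steps.

1. Integration by parts along $u$ expresses the error in terms of the second moments of the latent Gaussian variables, under a weighted conditional law.
2. This law is more log-concave than the Gaussian. Each second moment therefore differs from one by a squared mean minus a nonnegative variance deficit. Counting critical points shows that the squared means sum to $O(L)$.
3. Because each $C_\eta$ is a cone, a dilation identity bounds the variance deficits by the squared means.

### 2.3 Discussion of assumptions

Assumption 1 plays the role of the stratification and Morse conditions of TLT. It places no quantitative restriction on curvature or on the conditioning of $X$.

In Assumption 2, $\omega s^2$ and $ws^2$ are latent Stein kernels of first and second order. Appendix A.1 verifies it with $q=\infty$ for finite Gaussian location mixtures. It also verifies it, for $2\le q<\nu$, for a standardized sum of a $t_\nu$ variable and an independent centered exponential. The case $\nu=5$ is the noise simulated by TLT. Assumption 3 needs no Gaussian component, and covers, for example, standardized densities proportional to $e^{-x^4}$.

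We call the errors *light* if they satisfy Assumption 3, or satisfy Assumption 2 for every finite $q$. In either case the bound in (b) holds, with $C_c$ depending on $c$ and the error law.

### 2.4 Notation

The letter $C$ denotes a constant that may change from line to line. It is universal in Sections 3 and 4.

A law on an affine subspace is *strongly log-concave* if its density is $e^{-\|g\|^2/2}$ times a log-concave function. By Brascamp and Lieb (1976), such a law $\nu$ has covariance at most $I$. So do its exponential tilts, and hence its log-Laplace transform has Hessian at most $I$. The variational formula for relative entropy then gives

$$
\|\mathbb E_{\nu'}g-\mathbb E_\nu g\|_2^2\le2\,\mathrm{KL}(\nu'\|\nu)\qquad\text{for every }\nu'. \tag{6}
$$

We also use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

## 3. Information carried by the global maximizer

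We use the Kac–Rice formula in its deterministic form. The projection $(\eta,y)\mapsto y$ from the normal bundle $\{(\eta,y):y\in E_\eta\}$ has Jacobian $|\det H_\eta(y)|$. Thus, for measurable $F\ge0$, the area formula gives

$$
\int_{\mathbb R^n}\sum_{\eta\text{ critical for }y}F(\eta,y)\,dy=\int_{\mathcal M}\int_{E_\eta}F(\eta,y)\,|\det H_\eta(y)|\,dy\,d\eta, \tag{7}
$$

where $d\eta$ is the volume induced by $X$ on each piece of $\mathcal M$; see Adler and Taylor (2007) for background.

Two consequences follow. For almost every $y$, all critical points are nondegenerate. Also, if $y$ has any density $P$, then $(\eta^*,y)$ has the law

$$
\Psi_\eta(y)\,P(y)\,dy\,d\eta,\qquad y\in E_\eta. \tag{8}
$$

When $\mathcal M$ is finite, the entropy of $\eta^*$ bounds how far conditioning on $\eta^*$ moves the mean of the noise; this idea appears, for example, in Russo and Zou (2016). In the continuous case the mutual information is infinite. The next lemma shows that the number of critical points can be used instead.

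**Lemma 1.** *Suppose that Assumption 1 holds and that $y=m+Ag$, with $g\sim N(0,I_n)$, $m$ fixed, and $A$ fixed and invertible. Then*

$$
\mathbb E\big\|\mathbb E[g\mid\eta^*]\big\|_2^2\le12k+3\log N .
$$

*Proof.* Replacing $(X,y)$ by $(A^TX,A^{-1}y)$ changes neither the process nor Assumption 1, so we may take $A=I$. Let $\bar g_\eta=\mathbb E[g\mid\eta^*=\eta]$. The conditional mean $c_\eta=m+\bar g_\eta$ of $y$ lies in $E_\eta$.

Fix $\theta\in[2,3]$, and let $\phi_n$ be the density of $g$. The process with data $m+\theta g$ also has at most $N$ critical points almost surely, so (7) gives

$$
N\ge\int_{\mathcal M}\int_{E_\eta}|\det H_\eta(y')|\ \theta^{-n}\phi_n\big((y'-m)/\theta\big)\,dy'\,d\eta .
$$

In the inner integral substitute $y'=c_\eta+\theta(y-c_\eta)$, and keep only $y\in C_\eta$. The Jacobian is $\theta^{\dim E_\eta}\ge\theta^{n-k}$. With $g=y-m$ and $\rho=1-1/\theta$, we have $(y'-m)/\theta=g-\rho\bar g_\eta$. Comparing with (8), and writing $\bar g=\bar g_{\eta^*}$,

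$$
3^kN\ge\mathbb E\Big[|\Pi(\theta)|\exp\big(\rho\,\bar g^Tg-\rho^2\|\bar g\|_2^2/2\big)\Big],
\qquad
\Pi(\theta)=\frac{\det H_{\eta^*}(c_{\eta^*}+\theta(y-c_{\eta^*}))}{\det H_{\eta^*}(y)} .
$$

The polynomial $\Pi$ has degree at most $k$, and $\Pi(1)=1$. It is therefore the product of the factors $(\theta-r)/(1-r)$ over its complex roots $r$. If $|r-1|\ge4$, the factor has modulus at least $1/2$ on $[2,3]$. Otherwise we use $\int_2^3\log|\theta-r|\,d\theta\ge-1-\log2$. Altogether,

$$
\int_2^3\log|\Pi(\theta)|\,d\theta\ge-k(1+\log8).
$$

Now average over $\theta\in[2,3]$ and apply Jensen's inequality. Since $\mathbb E[\bar g^Tg]=\mathbb E\|\bar g\|_2^2$ and $\rho-\rho^2/2\ge3/8$,

$$
\log N+k\log3\ge-k(1+\log8)+\tfrac38\,\mathbb E\|\bar g\|_2^2 .
$$

Rearranging proves the lemma. ∎

**Remark 1.** For $A=I$, the left side of Lemma 1 is the trace of the Fisher information about $m$ contained in $\eta^*$. The bound holds uniformly in $m$ and $A$, which lets us apply it conditionally on the latent variables.

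## 4. A Stein identity for the Kac–Rice pivot

We now prove Theorem 1(a). Part (b) is reduced to part (a) in Appendix A.2.

Let $U$ collect the latent vectors of all $n$ errors, so that $\epsilon_i=\xi_i+s_ig_i$ with $g\sim N(0,I_n)$ independent of $U$. Gaussian integration by parts turns (4) into

$$
\begin{aligned}
\mathbb E[\omega_is_ig_i\mid\epsilon]&=\epsilon_i,\\
\mathbb E[g_i/s_i-\epsilon_i\mid\epsilon]&=\mathbb E[w_i(g_i^2-1)\mid\epsilon],\\
\mathbb E[\epsilon_ig_i/s_i-1\mid\epsilon]&=\mathbb E[\omega_i(g_i^2-1)\mid\epsilon].
\end{aligned} \tag{9}
$$

To check these, multiply by $f(\epsilon_i)$ and take expectations. The last line uses the first identity in (4), with $f'$ in place of $f$.

Restricting $\alpha$ to $[1/n,1-1/n]$ lowers $\kappa$ by at most $1/n$, by monotonicity. Choosing a nearly worst level and sign for each $\eta$, it suffices to bound

$$
\mathbb E\big[\chi(\eta^*)\big(\alpha(\eta^*)-1\{\mathbb S\le\alpha(\eta^*)\}\big)\big] \tag{10}
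$$

for measurable $\alpha:\mathcal M\to[1/n,1-1/n]$ and $\chi:\mathcal M\to[-1,1]$, with $\chi=0$ outside $\mathcal A$. We fix such functions.

### 4.1 The solution of the Stein equation

Fix $\eta$. For $y\in E_\eta$ with $\Psi(y)>0$, define

$$
h(\tau)=\frac{\Psi(y+\tau u)\phi(z+\tau)}{\Psi(y)\phi(z)},\qquad G_+=\int_0^\infty h,\qquad G_-=\int_{-\infty}^0h .
$$

Then $h(0)=1$, $h$ is proportional to a strongly log-concave density, and $\mathbb S=G_+/(G_++G_-)$. Put

$$
G=\min\{(1-\alpha)G_+,\ \alpha G_-\},\qquad \Gamma=\min\{\delta G/(3t),\ 1\}.
$$

The first term attains the minimum in $G$ exactly when $\mathbb S\le\alpha$.

**Lemma 2.** *The function $\Gamma$ has the following properties.*

1. *$\Gamma<1$ whenever $\Delta\delta\le t$.*
2. *The function $Q=\Gamma\,\Psi\,\phi(z)$, extended by zero, is log-concave on $E_\eta$. It is absolutely continuous on lines parallel to $u$, and $\partial_uQ=(\delta/3t)\,J\,\Psi\,\phi(z)$ almost everywhere, where $|J|\le1$ and $J=\alpha-1\{\mathbb S\le\alpha\}$ on $\{\Gamma<1\}$.*
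3. *$\Gamma$ is locally Lipschitz along rays. Its radial derivative $\dot\Gamma(y)=\frac{d}{d\rho}\Gamma(\rho y)|_{\rho=1}$ satisfies, almost everywhere,*
$$
|\dot\Gamma|\le C\big\{(|z|+\|\mu\|_2)\sqrt{\log n}+\log n\big\}.
$$

*Proof.* (1) On at least one side of zero, $h(\tau)\le e^{-\tau^2/2}$. Hence $G\le\sqrt{\pi/2}$. Next suppose that the support of $h$ has left endpoint $-d$. If $h\le e$ on $[-d,0]$, then $G_-\le ed$. Otherwise log-concavity gives $h(\tau)\le e^{-\tau/d}$ for $\tau>0$, so $G_+\le d$. The right endpoint is treated in the same way. Therefore $G\le e\Delta$, and the claim follows because $e<3$.

(2) Let $A_\pm=G_\pm\Psi\phi(z)$. These are the integrals of $\Psi(y+\tau u)\phi(z+\tau)$ over the two half-lines, so they are log-concave in $y$ by Prékopa's theorem. Thus

$$
Q=\min\Big\{\frac{\delta(1-\alpha)}{3t}A_+,\ \frac{\delta\alpha}{3t}A_-,\ \Psi\phi(z)\Big\}
$$

is log-concave. On a line parallel to $u$, the three functions are smooth inside the interval where $\Psi>0$. Moreover $A_-$ vanishes at its left end and $A_+$ at its right end, so $Q$ has no jumps.

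Since $\partial_uA_\pm=\mp\Psi\phi(z)$, the formula for $J$ holds on $\{\Gamma<1\}$. Almost everywhere on $\{\Gamma=1\}$ we have $|J|=(3t/\delta)|h'(0)|\le G|h'(0)|$. This is at most one, because $h(\tau)\le e^{h'(0)\tau}$ implies $\min(G_+,G_-)\le1/|h'(0)|$.

(3) The quantities $\eta,u,\delta,\alpha$ are constant along a ray. By homogeneity of $\Psi$,

$$
G_+(\rho y)=\rho\int_0^\infty\frac{\Psi(y+\tau u)}{\Psi(y)}\exp\big\{-(\rho\,u^Ty-u^T\mu)\rho\tau-\rho^2\tau^2/2\big\}\,d\tau .
$$

Let $\mathbb E_+$ denote expectation under the density $h/G_+$ on $(0,\infty)$. Differentiating gives

$$
\dot G_+/G_+=1-(2z+u^T\mu)\,\mathbb E_+\tau-\mathbb E_+\tau^2 .
$$

We need this formula only where $\mathbb S\le\alpha\le1-1/n$.

On either side of its mode, the distance of a strongly log-concave real variable from the mode is stochastically at most $|N(0,1)|$. So if the mode $\tau_0$ of $h$ is positive, then $1/n\le1-\mathbb S\le e^{-\tau_0^2/2}$. Applying the same comparison to $h$ restricted to $(0,\infty)$,

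$$
(\mathbb E_+\tau^2)^{1/2}\le1+\max(\tau_0,0)\le1+\sqrt{2\log n}.
$$

The branch $G_-$ is symmetric, using $\mathbb S\ge\alpha\ge1/n$. Almost everywhere $\dot\Gamma$ is the derivative of an active branch, and $\Gamma\le1$. The bound follows. ∎

**Lemma 3.** *We have*

$$
\mathbb E[\chi J]=3t\sum_{i=1}^n\mathbb E\Big[\chi\,\frac{u_i}{\delta}\,w_i\,\Gamma\,(g_i^2-1)\Big].
$$

*Proof.* Let $P_U$ be the Gaussian density of $y$ given $U$. By Lemma 2 and $z=u^T\epsilon$,

$$
\partial_u\Big(\frac{QP_U}{\phi(z)}\Big)=\Psi P_U\Big\{\frac{\delta}{3t}J-\Gamma\sum_iu_i(g_i/s_i-\epsilon_i)\Big\}.
$$

The function being differentiated equals $\Gamma\Psi P_U$, which vanishes at infinity. So the right side integrates to zero over $E_\eta$. Multiply by $3t\chi/\delta$, which is bounded since $\delta\ge n^{-1/2}$. Then integrate over $\eta$ and $U$ using (8), and apply the second line of (9). ∎

### 4.2 Decomposition of the second moments

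The weight $\Gamma\Psi=Q/\phi(z)$ need not be log-concave, because of the factor $e^{z^2/2}$. We remove this factor by conditioning on a noisy copy of $z$, which is used only in the proof. Let $\zeta=z+g_0$, with $g_0\sim N(0,1)$ independent of everything else, and let $\mathcal F=\sigma(U,\eta^*,\zeta)$.

By (8), the law of $g$ given $(U,\eta^*)$ lives on an affine subspace and has density proportional to $\Psi e^{-\|g\|^2/2}$. Conditioning further on $\zeta$ multiplies this by $\phi(\zeta-z)$. Weighting the result by $\Gamma$ gives a density proportional to

$$
Q\,e^{\zeta z}\,e^{-\|g\|^2/2}.
$$

Given $(U,\eta^*)$, both $y$ and $z$ are affine in $g$. All three laws are therefore strongly log-concave.

Let $\gamma=\mathbb E[\Gamma\mid\mathcal F]$. Let $\tilde g$ be the mean of the weighted law, and write its coordinate variances as $1-v_i$, so that $0\le v_i\le1$. Then

$$
\mathbb E[\Gamma(g_i^2-1)\mid\mathcal F]=\gamma\tilde g_i^2-\gamma v_i. \tag{11}
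$$

Set $M_i=\mathbb E[\gamma\tilde g_i^2\mid U]$ and $D_i=\mathbb E[\gamma v_i\mid U]$. Both lie in $[0,1]$; for $M_i$ this follows from $\gamma\tilde g_i^2\le\mathbb E[g_i^2\mid\mathcal F]$. Lemma 3 now gives

$$
|\mathbb E[\chi J]|\le3t\sum_i\mathbb E\big[|w_i|(M_i+D_i)\big]. \tag{12}
$$

Write $R=B(n/L)^{1/q}\ge1$. Suppose that $0\le x_i\le1$, that $\sum_i\mathbb Ex_i\le\Lambda$ with $\Lambda\ge L$, and that $\|W_i\|_{L^q}\le B$. Hölder's inequality gives

$$
\sum_i\mathbb E[|W_i|x_i]\le Bn^{1/q}\Lambda^{1-1/q}\le R\Lambda. \tag{13}
$$

It remains to bound the sums of the $M_i$ and of the $D_i$.

**Lemma 4.** *We have $\sum_i\mathbb EM_i\le CL$ and $\mathbb E|z|\le CR\sqrt L$.*

*Proof.* Let $\bar g=\mathbb E[g\mid U,\eta^*]$ and $\hat g=\mathbb E[g\mid\mathcal F]$. Lemma 1, applied given $U$, shows that $\mathbb E\|\bar g\|_2^2\le12L$. By (6) and the capacity bound for a Gaussian channel,

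$$
\mathbb E\|\hat g-\bar g\|_2^2\le2I(g;\zeta\mid U,\eta^*)\le\log(1+\mathbb Ez^2)\le\log(1+n),
$$

where we used $|z|\le\|\epsilon\|_2$. Since $\operatorname{Cov}(g\mid\mathcal F)\preceq I$,

$$
\gamma\|\tilde g-\hat g\|_2^2=\frac{\|\operatorname{Cov}(\Gamma,g\mid\mathcal F)\|_2^2}{\gamma}\le\frac{\mathbb E[\Gamma^2\mid\mathcal F]}{\gamma}\le1 .
$$

As $\gamma\le1$, these three bounds give $\mathbb E[\gamma\|\tilde g\|_2^2]\le CL$, which is the first claim.

For the second, multiply the first line of (9) by $\operatorname{sign}(z)u_i$ and sum over $i$. This gives $\mathbb E|z|\le\mathbb E|\sum_iu_i\omega_is_ig_i|$. Splitting $g$ into $\bar g$ and $g-\bar g$, and using $\operatorname{Cov}(g\mid U,\eta^*)\preceq I$,

$$
\mathbb E|z|\le\Big(\sum_i\mathbb E\big[\omega_i^2s_i^2\,\mathbb E[\bar g_i^2\mid U]\big]\Big)^{1/2}+\mathbb E\max_i\omega_is_i .
$$

Here $\mathbb E[\bar g_i^2\mid U]\le1$, so Hölder's inequality with exponent $q/2$ bounds the first term by $CR\sqrt L$. The second is at most $Bn^{1/q}=RL^{1/q}\le R\sqrt L$. ∎

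### 4.3 The dilation identity

**Lemma 5.** *We have $\sum_i\mathbb ED_i\le CRL$.*

*Proof.* Given $U$, integrate by parts along rays from the origin. Since $\operatorname{div}(yP_U)=(n-\sum_iy_ig_i/s_i)P_U$,

$$
\mathbb E\dot\Gamma=\mathbb E\Big[\Gamma\sum_i(y_ig_i/s_i-1)\Big].
$$

The bound $\Gamma\le1$ and part 3 of Lemma 2 justify this step. Now write $y_i=\mu_i+\epsilon_i$, and apply the third line of (9) followed by (11). We obtain

$$
\sum_i\mathbb E[\omega_iD_i]=\sum_i\mathbb E[\omega_iM_i]-\mathbb E\dot\Gamma+\mathbb E\Big[\Gamma\sum_i\mu_ig_i/s_i\Big].
$$

The first term on the right is at most $CRL$, by Lemma 4 and (13). The second is at most $CRL$ in absolute value, by Lemmas 2 and 4. The third is at most $B\|\mu\|_2\le RL$, by the Cauchy–Schwarz inequality. The lemma follows because $\omega_i\ge1$ and $D_i\ge0$. ∎

*Proof of Theorem 1(a).* Insert Lemmas 4 and 5 into (12), using (13). This gives $|\mathbb E[\chi J]|\le CR^2tL$. By Lemma 2, $J$ equals $\alpha-1\{\mathbb S\le\alpha\}$ when $\Delta\delta\le t$, and differs from it by at most 2 otherwise. Hence (10) is at most

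$$
CR^2tL+2\,\mathbb P(\eta^*\in\mathcal A,\ \Delta\delta>t),
$$

which proves (5). ∎

## 5. Examples

In this section $\mu=0$, the error law is fixed, and $\mathcal A=\mathcal M$ unless stated otherwise. The *leverage* of a matrix is the largest diagonal entry of the projection onto its column space. Every entry of a unit vector in that space is at most the square root of the leverage in absolute value.

### 5.1 Example: the group lasso

Let $\mathcal G$ be a partition of the predictors into groups, with arbitrary positive weights. For group $j$, let $P_j$ be the projection onto the column space of $X_j$, with rank $r_j\geq1$ and leverage $\ell_j$. Put $r=\max_jr_j$ and $\ell=\max_j\ell_j$. As in TLT, we assume that the maximizing group is almost surely unique. The correlations within and between groups are otherwise arbitrary.

Take $\mathcal M$ to be the union over groups of the appropriately scaled sphere in the row space of $X_j$. Then Assumption 1 holds with $k=r-1$ and $N=2|\mathcal G|$. If group $j$ is selected, $u=P_jy/\|P_jy\|_2$, and (3) is the truncated chi p-value.

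**Corollary 1.** *As $n\to\infty$, we have $\mathbb E\kappa(\eta^*)\to0$ in each of the following cases.*

1. *The errors are light, and $n^c\sqrt\ell\,(r+\log|\mathcal G|)\to0$ for some $c>0$.*
2. *The errors are light, $|\mathcal G|\le n^C$, $\ell_j\le Cr_j/n$ for all $j$, and $r\le n^{1/2-c}$, for some $C,c>0$.*
3. *The errors are a standardized sum of a $t_5$ variable and an independent centered exponential, $r$ is bounded, $\ell=O(1/n)$, and $\log|\mathcal G|\le n^c$ for some $c<1/6$.*

*Proof.* Always $\Delta\delta\le\sqrt\ell$. Cases 1 and 3 follow from Theorem 1 with $t=\sqrt\ell$, taking $q$ close to 5 in case 3.

For case 2, put $c'=c/2$. A selected group with $r_j\le n^{2c'}$ has $\delta\le Cn^{c'-1/2}$. Light errors have all moments, by (9) or by Assumption 3. For the remaining groups, the moment bounds for linear and quadratic forms of Whittle (1960) therefore give

$$
\|P_j\epsilon\|_\infty\le n^{c'}\sqrt{\ell_j},\qquad \|P_j\epsilon\|_2^2\ge r_j/2,
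$$

simultaneously, with probability tending to one. Now take $t=Cn^{c'-1/2}$. ∎

### 5.2 Example: the nuclear norm

Let $\mathcal K$ be the nuclear norm ball in $\mathbb R^{p_1\times p_2}$. Let $\mathcal M$ consist of those matrices $ab^T$, with $a,b$ unit vectors, at which $X$ is injective on the tangent space. Nondegenerate critical points are isolated, so they correspond to simple singular values of the matrix $X^T(y)$. For any $X$ we may therefore take

$$
k=p_1+p_2-2,\qquad N=2\min(p_1,p_2).
$$

In reduced rank regression, $X(\eta)=X_0\eta$ for a design matrix $X_0$, and $n$ is the number of entries of the response.

**Corollary 2.** *Suppose that $X_0$ has full column rank and leverage $\ell$, and that the errors are light. If $n^c\sqrt\ell\,(p_1+p_2)\to0$ for some $c>0$, then $\mathbb E\kappa(\eta^*)\to0$.*

*Proof.* The matrix $X_0^Ty$ has a density, so Assumption 1 holds. Each column of $u$ lies in the column space of $X_0$ and has norm at most one. Hence $\delta\le\sqrt\ell$, and we take $t=\sqrt\ell$. ∎

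In matrix completion, $X$ retains the entries in a set $\Omega$, and $n=|\Omega|$. We identify $y$ and $u$ with matrices vanishing outside $\Omega$. Suppose that $\Omega$ is connected as a bipartite graph on rows and columns. Appendix A.3 shows that Assumption 1 then holds, and that the leading singular vectors almost surely have no zero entries. We compute $\kappa$ conditionally on $\Omega$, and set $\kappa=1$ if $\Omega$ is disconnected.

**Corollary 3.** *Let each entry be observed independently with fixed probability $\pi\in(0,1]$, independently of the errors. Suppose that the errors are light, that $p=p_1\to\infty$, and that $p_2/p_1$ stays in a compact subset of $(0,\infty)$. Then, for every $c>0$,*

$$
\mathbb E\kappa(\eta^*)=O(p^{-1/6+c}).
$$

*Proof.* Say that an event holds with high probability if its complement has probability $O(p^{-A})$ for every $A$. With high probability, $\Omega$ is connected and $n\asymp p^2$, so that $L\asymp p$.

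We use the rigidity and delocalization theorems of Bloemendal et al. (2014) in the following form. Consider a $p_1\times p_2$ matrix, $p_1\asymp p_2\asymp p$, whose entries are i.i.d. from a fixed law with mean 0, variance $\pi$ and all moments finite. Let $d_1\ge d_2\ge\cdots$ be its singular values and $a,b$ its leading singular vectors. For fixed $l$ and $c>0$, with high probability,

$$
\big|d_l-\sqrt\pi(\sqrt{p_1}+\sqrt{p_2})\big|\le p^{-1/6+c},\qquad \|a\|_\infty+\|b\|_\infty\le p^{-1/2+c}. \tag{14}
$$

This applies to $y$, when probabilities include the randomness of $\Omega$.

*Step 1: mass on observed entries.* Let $\Omega_i$ be the set of columns observed in row $i$. We claim that for a constant $c_0>0$, with high probability,

$$
\sum_{j\in\Omega_i\cap\Omega_{i'}}b_j^2\ge c_0\qquad\text{for all }i,i', \tag{15}
$$

and likewise with rows and columns exchanged.

With high probability, $\Omega_i\cap\Omega_{i'}$ has at least $\lfloor\pi^2p_2/2\rfloor$ elements. Let $J_0$ consist of the first that many. Delete rows $i,i'$ and columns $J_0$ from $y$, and call the result $y'$. Given $J_0$, its entries are i.i.d., so (14) gives $\|y'\|_{\rm op}\le(1-c_1)d_1$ for a constant $c_1>0$. On the other hand,

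$$
d_1=a^Tyb\le\|y'\|_{\rm op}+d_1\big(\|b_{J_0}\|_2+|a_i|+|a_{i'}|\big).
$$

Hence $\|b_{J_0}\|_2\ge c_1/2$, and a union bound proves (15).

*Step 2: the contrast.* By its definition, $u$ is the restriction to $\Omega$ of a matrix of the form $\tilde ab^T+a\tilde b^T$. It is orthogonal to $XT_{\eta^*}\mathcal M$, so $ub=\sigma a$ and $u^Ta=\sigma b$, with $0<\sigma\le1$. Since $a$ and $b$ have no zero entries, we can write $u_{ij}=a_ib_j(x_i+x'_j)$ on $\Omega$. The equation $ub=\sigma a$ becomes

$$
x_i+\sum_{j\in\Omega_i}\frac{b_j^2}{m_i}\,x_j'=\frac{\sigma}{m_i},\qquad m_i=\sum_{j\in\Omega_i}b_j^2\in[c_0,1]. \tag{16}
$$

By (15), the averaging weights for any two rows share mass at least $c_0$. Writing $\operatorname{osc}$ for maximum minus minimum, we get

$$
\operatorname{osc}(x)\le\sigma/c_0+(1-c_0)\operatorname{osc}(x').
$$

The column equations give the same inequality with $x$ and $x'$ exchanged. Both oscillations are therefore at most $\sigma/c_0^2$, and (16) yields $|x_i+x_j'|\le2\sigma/c_0^2$. By (14), $\delta\le Cp^{-1+2c}$. Also $1=\|u\|_F\le2\sigma/c_0^2$, so $\sigma\ge c_0^2/2$.

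*Step 3: the spacing.* Fix $l=\lceil16/c_0^4\rceil$. Let $y_\perp$ and $u_\perp$ be the blocks of $y$ and $u$ on $a^\perp\times b^\perp$. The $l$th singular value of $y_\perp$ is $d_{l+1}$, and that of $u_\perp$ is at most $l^{-1/2}\le\sigma/2$. If $\tau>0$ and $y-\tau u\in C_{\eta^*}$, then Weyl's inequality gives

$$
d_1-\tau\sigma\ge\|y_\perp-\tau u_\perp\|_{\rm op}\ge d_{l+1}-\tau\sigma/2 .
$$

Thus $\Delta\le2(d_1-d_{l+1})/\sigma\le Cp^{-1/6+c}$ with high probability.

Finally, apply Theorem 1 given $\Omega$, with $t=Cp^{-7/6+3c}$, and average over $\Omega$. Since $c$ is arbitrary, the result follows. ∎

**Remark 2.** Let $y$ be a $p\times p\times p$ tensor with light errors, let $X=I$, and let $\mathcal M=\mathcal K$ be the set of unit rank-one tensors. Then $k=3p-3$ and $u=\eta^*$. The maximizer is unique wherever the convex function $\lambda_1$ is differentiable, hence almost everywhere. Bézout's theorem, applied to the quadratic Lagrange equations, gives $N\le2^{3p+3}$. So for $\mathcal A=\{\|\eta\|_\infty\le p^{-1-c}\}$, Theorem 1 gives $\mathbb E[\kappa(\eta^*);\eta^*\in\mathcal A]\to0$. This event is observable, but we have not proved that its probability tends to one.

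## 6. Sharpness of the threshold

The next example shows that the product in (2) must in general tend to zero, even when Assumption 2 holds with $q=\infty$.

**Proposition 1.** *There are a two-component Gaussian location mixture and a constant $\beta>0$ with the following property. For every $c>0$, there is a sequence of problems satisfying Assumption 1, with $\mu=0$ and $\delta L\to c(1+\log2)$, such that*

$$
\mathbb P(\mathbb S\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+c\beta\big)>\alpha\qquad\text{for all }\alpha\in(0,1).
$$

*Proof.* Let $\epsilon_1$ have the equal mixture of the laws $N(\pm\sqrt{1-s_0^2},\,s_0^2)$. Put $r_0=(\epsilon_1^2+\epsilon_2^2)^{1/2}$ and $\beta=\mathbb E[r_0-1/r_0]$. As $s_0\to0$, $\beta$ tends to $\sqrt2-1/\sqrt2$. Fix $s_0$ with $\beta>0$.

Let $m\to\infty$, $k=\lfloor c\sqrt m\rfloor$, $n=m+2k$ and $X=I$. Take

$$
\mathcal K=\big\{m^{-1/2}(1_m,x_1,\ldots,x_k):\ x_j\in\mathbb R^2,\ \|x_j\|_2\le1\big\},
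$$

and let $\mathcal M$ be the torus on which every $\|x_j\|_2=1$. Then $N=2^k$, $\sigma=\sqrt{1+k/m}\to1$, $u=\eta^*/\sigma$ and $\delta=1/(\sigma\sqrt m)$. This gives the stated limit of $\delta L$.

Let $T=m^{-1/2}\sum_{i\le m}\epsilon_i$, and let $r_1,\ldots,r_k$ be the norms of the remaining pairs of errors. Then

$$
z=T/\sigma+\delta\sum_jr_j,\qquad h(\tau)=e^{-z\tau-\tau^2/2}\prod_j(1+\tau\delta/r_j)_+ .
$$

The error density is bounded, so $\mathbb P(r_j\le x)\le Cx^2$. Consequently, in probability,

$$
\max_j\delta/r_j\to0,\qquad \sum_j\delta/r_j\to c\,\mathbb E[1/r_0],\qquad \delta\sum_jr_j\to c\,\mathbb Er_0 .
$$

The product in $h$ therefore converges to $\exp(c\tau\mathbb E[1/r_0])$, and it is bounded by $\exp(\tau\sum_j\delta/r_j)$. By dominated convergence, $\mathbb S=1-\Phi(T+c\beta)+o_P(1)$. The central limit theorem for $T$ completes the proof. ∎

Letting $c\to0$ shows that the linear dependence on $tL$ in (5) has the right order for $q=\infty$. Letting $c\to\infty$ makes the limiting type I error arbitrarily close to one, although every entry of the contrast is at most of order $n^{-1/2}$.

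## 7. Discussion

Continuous selection is by itself no obstacle to the robustness of the Kac–Rice test. By Lemma 1, a choice from a $k$-dimensional family with at most $N$ critical points costs $O(k+\log N)$, however precisely that choice is recorded. The proof never approximates the distribution of $\lambda_1$.

### 7.1 Limitations

We assume independent errors with known variance and a smooth density, so discrete errors are not covered. The exponent $2/q$ in (5) is not claimed to be optimal. Since $L$ contains $\|\mu\|_2$, the bound for selection intervals weakens for very strong signals.

Corollary 3 requires light errors and a fixed sampling rate. It therefore does not decide whether the breakdown that TLT saw with $t_5$ errors in matrix completion persists in large samples. Corollary 1 does cover those errors for the group lasso.

### 7.2 Related work on selective inference

Tian and Taylor (2017) used the Lindeberg method to prove convergence of the truncated Gaussian pivot for affine selection rules. For the first lasso step, they assume design entries of order $n^{-1/2}$, correlations bounded away from one, and $(\log p)^{7+c}=o(\sqrt n)$. Tibshirani et al. (2018) proved uniform validity along the forward stepwise, least angle and lasso paths in fixed dimension, and gave a high-dimensional counterexample. Both papers allow rougher errors than we do. Both require finitely many polyhedral selection events, which corresponds here to $k=0$. Chernozhukov et al. (2026) give Gaussian approximations for polyhedra, but these do not condition on a continuous maximizer.

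For curved index sets, the exact theory of Choi, Taylor and Tibshirani (2017), Perry et al. (2024) and Azaïs, Dalmao and De Castro (2024, 2026) is Gaussian. We know of no earlier non-Gaussian bound for the general Kac–Rice pivot. In the special case $\pi=1$ of Corollary 3, the pivot is a function of the singular values, and we expect that its convergence could also be derived from edge universality (Pillai and Yin, 2014). With missing entries, the pivot also depends on the singular vectors and on $\Omega$.

Several of our tools are borrowed. Lemma 3 is the density approach to Stein's method (Stein et al., 2004), applied along a selected line. Variance deficits of Gaussian measure on convex sets were studied as "convex influences" by De, Nadimpalli and Servedio (2022). Appendix A.2 uses the reverse heat flow of Erdős et al. (2010).

## Appendix A. Proofs and supplementary details

### A.1 Errors satisfying Assumption 2

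Below, $g'$ is a further independent standard normal variable.

*Finite location mixtures.* Let $\epsilon_1=b+s(g'+g)$, where $b$ is centered and finitely supported, $s$ is constant, and $\mathbb Eb^2+2s^2=1$. Put $\xi=b+sg'$. The functional $\mathbb E[bf(b)]$ vanishes on constants, and $\mathbb E[(\mathbb Eb^2)f'(b)-bf(b)]$ vanishes on affine functions. By Taylor's formula they equal $\int k_1f'$ and $\int k_2f''$. Here $k_1(x)=\mathbb E[b;\,b>x]\ge0$, and both kernels are bounded and vanish outside the convex hull of the support of $b$.

Let $\phi_s$ be the $N(0,s^2)$ density and $p_\xi$ the density of $\xi$. Then (4) holds with

$$
\omega=2+\frac{(k_1*\phi_s)(\xi)}{s^2p_\xi(\xi)},\qquad w=\frac{(k_2*\phi_s)(\xi)}{s^2p_\xi(\xi)} .
$$

These ratios are bounded. On the convex hull this follows by continuity, and outside it the nearest atom of $b$ dominates the numerators.

*Student plus exponential.* Let $\epsilon_1=s(g'+g)+\theta(E-1)$, where $\theta\ge0$ and $E\sim\mathrm{Exp}(1)$. Here $v=2s^2$ is inverse gamma with shape $\nu/2>1$ and mean $1-\theta^2$, and all variables are independent. Integration by parts gives

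$$
\mathbb E[(E-1)F(E)]=\mathbb E[EF'(E)],\qquad \mathbb E[(v-\mathbb Ev)F(v)]=\frac{2}{\nu-2}\,\mathbb E[v^2F'(v)] .
$$

By the heat equation, the derivative of $\mathbb E[f'(\epsilon_1)\mid v]$ in $v$ is

$$
\tfrac12\,\mathbb E[f'''(\epsilon_1)\mid v]=\mathbb E[g'f''(\epsilon_1)\mid v]/(2s).
$$

Hence (4) holds with $\xi=sg'+\theta(E-1)$ and

$$
\omega=2+\frac{\theta^2E}{s^2},\qquad w=-\frac{4sg'}{\nu-2}-\frac{\theta^3E}{s^2}.
$$

The variable $1/s$ has all moments, and $s$ has all moments of order less than $\nu$. Thus $B<\infty$ for $q<\nu$.

### A.2 Proof of Theorem 1(b)

We may assume that $n$ is large. Let $p_0=e^{-V}$ and $s_0=n^{-c/8}$. Let $\psi$ be a smooth cutoff with values in $[0,1]$ and derivatives bounded uniformly in $n$, equal to one for $|x|\le\log^2n$ and to zero for $|x|\ge1+\log^2n$. For a fixed integer $m$, put

$$
\tilde p=p_0+\sum_{j=1}^m\frac{(-s_0^2/2)^j}{j!}\,(\psi p_0)^{(2j)} .
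$$

Assumption 3 gives $|\tilde p/p_0-1|\le Cs_0^2\log^Cn\le1/2$. Hence $\tilde p$ is a probability density, with mean 0 and variance $1-s^2$, where $s^2=s_0^2\int\psi p_0$. Let $\xi\sim\tilde p$ and $\tilde\epsilon=\xi+sg$. This variable has mean 0 and variance 1.

We first compare $\tilde\epsilon$ with $\epsilon_1$. For $F=\psi p_0$, the heat semigroup satisfies

$$
\frac{d}{d\theta}\ e^{\theta\partial^2}\sum_{j=0}^m\frac{(-\theta\partial^2)^j}{j!}F=\frac{(-\theta)^m}{m!}\,e^{\theta\partial^2}F^{(2m+2)} .
$$

Integrate over $0\le\theta\le s_0^2/2$, and use $\|F^{(2m+2)}\|_1\le C$. Both $\|(1-\psi)p_0\|_1$ and $1-s^2/s_0^2$ decay faster than any power of $n$. Therefore $\|\tilde p*\phi_s-p_0\|_1\le Cn^{-2}$ once $m$ is large enough in terms of $c$. The two laws for the whole error vector are then within $C/n$ in total variation.

Next we check Assumption 2 for $\tilde\epsilon$. Define

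$$
k_1(x)=\frac1{\tilde p(x)}\int_x^\infty x'\tilde p(x')\,dx',\qquad
k_2(x)=\frac1{\tilde p(x)}\int_x^\infty\big(1-s^2-k_1(x')\big)\tilde p(x')\,dx' .
$$

Then $k_1\geq0$, and integration by parts gives (4) with $\omega=1+k_1(\xi)/s^2$ and $w=k_2(\xi)/s^2$.

Both integrands have total integral zero, so up to sign each integral may be taken over the tail on the same side of zero as $x$. On that tail, $\tilde p(x')/\tilde p(x)\le Ce^{-|x'-x|/C}$. It follows that $k_1(x)+|k_2(x)|\le C(1+|x|)$. Thus $B\le C_qs^{-2}$ for every finite $q$, and choosing $q\ge\max(2,4/c)$ gives $B^2n^{2/q}\le C_cn^c$.

Part (a) now bounds (10) under the errors $\tilde\epsilon$. Both (10) and $\mathbb P(\eta^*\in\mathcal A,\Delta\delta>t)$ are expectations of bounded functions of $y$. Each changes by at most $C/n$ on returning to the original errors. ∎

### A.3 Connected observation patterns

Let $\Omega$ be connected. Among the maximizers $ab^T$, choose one for which the supports $I$ of $a$ and $J$ of $b$ have the smallest total size. The leading singular value of the submatrix $y_{I\times J}$ is then simple, since otherwise a linear combination of singular vectors would give a maximizer with smaller support. So $y_{I\times J}$ determines $(a,b)$ up to sign.

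Suppose that $I$ and $J$ do not exhaust the rows and columns. By connectedness, and after transposing if necessary, there is $(i,j)\in\Omega$ with $i\notin I$ and $j\in J$. The equation $(yb)_i=0$ is then a nontrivial linear constraint on entries outside $I\times J$, with coefficients determined by $y_{I\times J}$. For each of the finitely many pairs $(I,J)$, this happens on a null set. Hence, almost everywhere, the maximizer is unique and has no zero entries.

Finally, suppose that a tangent vector $\tilde ab^T+a\tilde b^T$, with $\tilde a\perp a$ and $\tilde b\perp b$, vanishes on $\Omega$. Then $\tilde a_i/a_i=-\tilde b_j/b_j$ along every edge. Connectedness makes these ratios constant, and orthogonality makes them zero. So $X$ is injective on the tangent space at $\eta^*$, and Assumption 1 holds. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

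Azaïs, J.-M., Dalmao, F. and De Castro, Y. (2024). Second maximum of a Gaussian random field and exact (t-)spacing test. arXiv:2406.18397.

Azaïs, J.-M., Dalmao, F. and De Castro, Y. (2026). The t-spacing test for a spiked tensor. arXiv:2611.37188.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* 45.

De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. *Innovations in Theoretical Computer Science*.

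Erdős, L., Péché, S., Ramírez, J. A., Schlein, B. and Yau, H.-T. (2010). Bulk universality for Wigner matrices. *Comm. Pure Appl. Math.* 63.

Perry, R., Panigrahi, S., Bien, J. and Witten, D. (2024). Inference on the proportion of variance explained in principal component analysis. arXiv:2402.16725.

Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *Ann. Appl. Probab.* 24.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Stein, C., Diaconis, P., Holmes, S. and Reinert, G. (2004). Use of exchangeable pairs in the analysis of simulations. In *Stein's Method: Expository Lectures and Applications*. IMS.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* 44. arXiv:1308.3020.

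Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Statist.* 44.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.
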